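# The Limits of Applicability of a Third Order Newton-Type Method Free of Bilinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the semilocal convergence theory of the Kou–Li–Wang method can be extended in Banach spaces when the first derivative is Lipschitz continuous. Let $L$ be the normalized Lipschitz constant and let $\eta$ bound the first Newton correction. For $L\eta\le 0.43$ we find the smallest ball on which the Lipschitz condition guarantees convergence. On a ball of radius $1/L$ we prove convergence for $L\eta\le0.433$. We then construct a smooth system in five unknowns, with $L\eta<0.44$ in the $\ell_1$-norm, whose iterates are attracted by a two-cycle. Kantorovich's constant $1/2$ therefore fails for this method, although we show that it holds on the real line. The bounds $0.433$ and $0.44$ also apply to the divided difference variant when its tolerance is sufficiently small.

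**Keywords:** Newton-type methods; semilocal convergence; Kantorovich condition; optimal radius; attracting cycles; divided differences

## 1. Introduction

To approximate a solution of a nonlinear equation $F(x)=0$, Kou, Li and Wang [1] proposed the iteration

$$y_n=x_n+F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n).\tag{1}$$

It has order three at regular zeros of smooth operators, and it needs one factorization per step and no second derivative. Only one sign distinguishes it from the classical two-step Newton method

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n).\tag{2}$$

Amat, Bermúdez, Busquier and Plaza [2] proved the semilocal convergence of (1) under $\omega$-conditions on divided differences. Amat, Busquier, Bermúdez and Magreñán [3] expanded its applicability by means of centered conditions. They also noted that (1) appears to have smaller regions of non-convergence than (2). For local results, see [4].

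In this paper we ask where such expansions must stop in the Lipschitz case. Let $X,Y$ be real Banach spaces and $B\subset X$ an open convex set. Let $F:B\to Y$ be Fréchet differentiable, with $\Gamma_0=F'(x_0)$ invertible. Our hypotheses are

- **(C1)** $\|\Gamma_0^{-1}F(x_0)\|\le\eta$;
- **(C2)** $\overline{B(x_0,R)}\subset B$, and $\|\Gamma_0^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$ on $\overline{B(x_0,R)}$.

We allow $R=\infty$ and write $h=L\eta$. If $LR\ge1$ and $h\le 1/2$, then both Newton's method [5] and the method (2) converge; for the latter see [6, Corollary 3.1].

The conditions available for (1) are more restrictive. With $\beta=1$ and $\omega(s,t)=\omega_0(s,t)=L(s+t)/2$, Theorem 1 of [3] requires $h\le3-2\sqrt2=0.1715\ldots$ One can also transfer to (1) the recurrence relations customary for Chebyshev-type methods [7,8]. They bound the next value of $h$ by

$$\frac{h^2+(h+h^2/2)^2}{2(1-h-h^2/2)^2},$$

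and so reach $h<0.3266\ldots$

Let $K(\rho)$ be the supremum of the values $h$ for which (C1) and (C2), with $LR=\rho$, always imply that (1) is well defined and converges to a zero of $F$. We prove that

$$K(\rho)=r^{-1}(\rho)\quad(0<\rho\le0.93),\qquad\quad 0.433\le K(\rho)<0.44\quad(1\le\rho\le\infty),\tag{3}$$

where $r$ is the maximum of two explicit rational functions.

The upper bound $0.44$ comes from our main construction. It is a smooth system with an open set of starting points from which Newton's method and (2) converge, while (1) tends to a cycle. Under Kantorovich's condition this can already happen in dimension two, but it cannot happen on the real line.

Piecewise quadratic scalar examples are a classical way to show that local estimates for Newton's method are sharp [9]; see also [10]. We borrow this idea for the cycle itself. The additional task is to steer the iteration into the cycle from a point that satisfies Kantorovich's condition, without increasing the Lipschitz constant.

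We do not determine $K(\infty)$ exactly; the two bounds in (3) differ by less than two percent. Our examples use the $\ell_1$-norm. We make no optimality claim for Hilbert spaces of dimension greater than one, or for criteria that use a centered constant smaller than $L$.

Section 2 gives the convergence theorem and the optimal radius, and Section 3 constructs the cycles. Section 4 treats the variant with divided differences, and Section 5 displays the main example numerically.

## 2. Semilocal Convergence in a Ball of Optimal Radius

The method (1) is invariant under affine changes of the unknown and linear changes of the equations. Replacing $F$ by $x\mapsto L\Gamma_0^{-1}F(x_0+x/L)$, we may assume in the proofs that $x_0=0$, $\Gamma_0=I$ and $L=1$.

Put $\Gamma_n=F'(x_n)$ and $s_n=-\Gamma_n^{-1}F(x_n)$. Then $y_n=x_n-s_n$ and

$$x_{n+1}=x_n+s_n-\Gamma_n^{-1}\big[F(x_n-s_n)-F(x_n)+\Gamma_ns_n\big].\tag{4}$$

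Thus (1) is a Newton step corrected by a Taylor remainder taken in the opposite direction. We will compare $x_n$ with the Newton sequence that starts at the same point.

For $0<h<1/2$, Kantorovich's majorizing sequence is

$$p_0=0,\qquad d_0=h,\qquad p_{n+1}=p_n+d_n,\qquad d_{n+1}=\frac{d_n^2}{2(1-p_{n+1})}.$$

It increases to $p^*=1-\sqrt{1-2h}$, and $d_n$ decreases. Starting from $k_0=0$, and as long as $D_n>0$, we define

$$D_n=1-p_n-k_n,\qquad c_n=\frac{k_n(d_n+k_n/2)}{D_n},\qquad S_n=d_n+k_n+c_n,\qquad k_{n+1}=c_n+\frac{S_n^2}{2D_n}.\tag{5}$$

In particular, $k_1=h^2/2=(1-h)d_1$. Finally, we set

$$r_n=p_n+k_n+S_n=p_{n+1}+2k_n+c_n,\qquad r(h)=\max\{r_1,r_2\}.$$

**Lemma 1.** *(a) If $h\le0.433$, then $D_n>0$ and $r_n<1$ for all $n$, and $k_n\to0$.*

*(b) If $h\le0.43$, then $\sup_n r_n=r(h)$. The function $r$ is continuous and strictly increasing on $(0,0.43]$, with $r(0^+)=0$ and $r(0.43)>0.93$.*

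**Proof.** By induction, $p_n,d_n,k_n,c_n,S_n$ and $1/D_n$ are nondecreasing functions of $h$ wherever they are defined. We use the following rounded values.

| $h$ | $n$ | $p_n$ | $d_n$ | $k_n$ | $c_n$ | $r_n$ |
|---|---|---|---|---|---|---|
| 0.43 | 1 | 0.43000 | 0.16219 | 0.09245 | 0.04035 | 0.81744 |
| 0.43 | 2 | 0.59219 | 0.03225 | 0.13146 | 0.04661 | 0.93397 |
| 0.433 | 1 | 0.43300 | 0.16533 | 0.09374 | 0.04203 | 0.82786 |
| 0.433 | 2 | 0.59833 | 0.03403 | 0.13783 | 0.05378 | 0.96179 |
| 0.433 | 3 | 0.63236 | 0.00157 | 0.15026 | 0.05302 | 0.98746 |

(a) It suffices to take $h=0.433$. Then $p^*<0.634$, $d_4<10^{-5}$ and $k_4=0.1495\ldots$ Suppose that $k_n\le0.15\,\theta$ and $d_n\le10^{-5}\theta$ for some $\theta\le1$. Then

$$D_n\ge0.216,\qquad c_n\le0.0521\,\theta^2,\qquad S_n\le0.2022\,\theta,\qquad k_{n+1}\le0.147\,\theta^2,\qquad r_n<0.987.\tag{6}$$

Hence the same two assumptions hold at index $n+1$, with $0.98\,\theta^2$ in place of $\theta$. Induction from $n=4$ proves (a).

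(b) We show that, for $n\ge2$,

$$d_n\le0.3\,k_n,\qquad \frac{c_n}{k_n}=\frac{d_n+k_n/2}{D_n}\le0.355,\qquad \frac{S_n}{D_n}\le0.762.\tag{7}$$

For $n=2$, the last two inequalities follow from the table and monotonicity in $h$. For the first, we have $k_1\ge0.57d_1$ and $(1-p_2)/D_1=1-hd_1/D_1\ge0.853$. Therefore

$$k_2\ge\frac{2k_1d_1+k_1^2+(k_1+d_1)^2}{2D_1}\ge3.92\,\frac{1-p_2}{D_1}\,d_2>\frac{10}{3}\,d_2 .$$

Now assume (7) at index $n$. Since $1-p^*>0.374$ and $d_n<0.033$, we obtain

$$k_{n+1}\le(0.355+0.381\cdot1.655)k_n\le0.986\,k_n,\qquad d_{n+1}\le \frac{d_n^2}{0.748}\le0.05\,d_n.$$

From index $n$ to $n+1$, the denominator $D_n$ decreases by at most $d_n$, while $d_n+k_n/2$ decreases by at least $0.95d_n$. So the second quotient in (7) does not increase, and $c_{n+1}\le c_n$.

It follows that $S_{n+1}\le S_n-0.95d_n$, so the third quotient does not increase either. Also $k_{n+1}\ge S_n^2/2\ge8d_n^2$, which gives $d_{n+1}\le0.3k_{n+1}$. This proves (7).

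Consequently, for $n\ge2$,

$$r_{n+1}-r_n\le d_{n+1}+2(k_{n+1}-k_n)\le(0.015-0.028)k_n<0.$$

Since $r_0=h<r_1$, the supremum is $r(h)$. The other assertions follow from (5) and the table. ∎

**Theorem 1.** *Assume (C1), (C2) and one of the following conditions:*

1. *$h\le0.43$ and $LR\ge r(h)$;*
2. *$h\le0.433$ and $LR\ge1$.*

*Then the method (1) is well defined, the points $x_n,y_n$ lie in $\overline{B(x_0,R)}$, and $x_n$ converges to a zero $x^*$ of $F$. Moreover,*

$$L\|x_n-x^*\|\le p^*-p_n+k_n.\tag{8}$$

**Proof.** We use the normalization above. By Lemma 1, $R\ge r_n\ge p_{n+1}$ for all $n$, so $R\ge p^*$. Kantorovich's theorem [5] then states that the Newton iterates $\xi_n$, with $\xi_0=0$, are well defined, satisfy $\|\xi_{n+1}-\xi_n\|\le d_n$, and converge to a zero $x^*$. In particular, $\|\xi_n\|\le p_n$ and $\|\xi_n-x^*\|\le p^*-p_n$.

We prove by induction that $\|x_n-\xi_n\|\le k_n$. This is clear for $n=0$. If it holds at index $n$, then $\|x_n\|\le p_n+k_n$, and Banach's lemma gives $\|\Gamma_n^{-1}\|\le1/D_n$. We have the identity

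$$\Gamma_n(x_n+s_n-\xi_{n+1})=\big[F(\xi_n)-F(x_n)-\Gamma_n(\xi_n-x_n)\big]+\big(F'(\xi_n)-\Gamma_n\big)(\xi_{n+1}-\xi_n).\tag{9}$$

Its right side has norm at most $k_n^2/2+k_nd_n$. Hence

$$\|x_n+s_n-\xi_{n+1}\|\le c_n,\qquad\|s_n\|\le S_n,\qquad\|y_n\|\le r_n\le R.$$

The bracket in (4) therefore has norm at most $S_n^2/2$, and $\|x_{n+1}-\xi_{n+1}\|\le k_{n+1}$. This completes the induction and gives (8). Convergence follows from $k_n\to0$. ∎

We now turn to examples. In all of them $\mathbb R^m$ carries the $\ell_1$-norm and $x_0=0$. We start from maps

$$F(x)=x-he_1-\Phi(x),\qquad\Phi(0)=0,\quad\Phi'(0)=0,$$

where $\Phi$ is $C^1$ and is quadratic on each of the regions cut out by finitely many hyperplanes. The norm of a bilinear map on $\ell_1$ is attained at a pair of basis vectors. Thus (C1) and (C2) hold with $\eta=h$, $L=1$ and $R=\infty$, provided that

$$\sum_{l}|\partial_i\partial_j\Phi_l|\le1\quad\text{for all }i,j\tag{10}$$

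off the hyperplanes. By (4), the first iterate is $x_1=he_1+\Phi(-he_1)$. We write $t_+=\max\{t,0\}$.

**Theorem 2.** *Let $0<h\le0.43$ and $0<\rho<r(h)$. There is a $C^1$ map $\mathbb R^3\to\mathbb R^3$ that satisfies (C1) and (C2) with $L=1$, $\eta=h$ and $R=\rho$, and for which (1) becomes stationary at a point that is not a zero.*

**Proof.** In coordinates $(t,u,z)$, let $\Phi_1=0$ and

$$\begin{aligned}\Phi_2&=\tfrac12t|t|+tu-\tfrac12(-u)_+^2+(-u-k_1)_+^2,\\ \Phi_3&=(t+u)z+\tfrac12z^2+\tfrac12u_+^2-(u-d_1)_+^2 .\end{aligned}$$

The only second derivative that occurs in both components is $\partial_u^2$. It occurs in $\Phi_2$ for $u<0$ and in $\Phi_3$ for $u>0$, with absolute value one. Thus (10) holds.

We have $y_0=(-h,0,0)$ and $x_1=(h,-k_1,0)$. At $x_1$,

$$F_2=-(1-h)(k_1+d_1)+\tfrac12k_1^2=-D_1S_1,\qquad \partial_uF_2=D_1.$$

Also, $F_3$ vanishes for $z=0$ and $u\le0$. Hence $s_1=(0,S_1,0)$. Since $\partial_u^2F_2=-1$ for $u<-k_1$, formula (4) gives

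$$y_1=(h,-k_1-S_1,0),\qquad x_2=(h,d_1+k_2,0).$$

At $x_2$, the $u$-component of the Newton correction is $-k_2$, and its $z$-component is $(d_1^2+k_2^2)/(2D_2)=d_2+c_2$. Therefore

$$y_2=(h,\ d_1+2k_2,\ -d_2-c_2).$$

We conclude that $\|y_n\|=r_n$ for $n=0,1,2$.

Choose $n\le2$ with $\|y_n\|>\rho$. The point $y_n$ differs from $x_0,\dots,x_n$ and from $y_0,\dots,y_{n-1}$. Take a smooth bump function that equals one at $y_n$ and whose support avoids these other points and $\overline{B(0,\rho)}$. Multiply it by the vector $F(x_n)-F(y_n)$ and add the result to $F$.

The hypotheses and the earlier steps are unchanged. The new map takes the same nonzero value at $x_n$ and $y_n$, so (1) gives $x_{n+1}=x_n$. ∎

Theorems 1 and 2 prove the equality in (3).

## 3. Attracting Cycles under Kantorovich's Condition

The example in Theorem 2 uses an evaluation outside the ball. From now on we ask what happens when the Lipschitz condition holds everywhere. For one equation, the sign in (1) causes no loss.

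**Theorem 3.** *Let $X=Y=\mathbb R$, and assume (C1) and (C2) with $R=\infty$ and $L\eta\le1/2$. Then the method (1) is well defined and converges to a zero of $F$.*

**Proof.** After normalization and a reflection, $F(0)=-h$ with $0\le h\le1/2$. The function $F$ is strictly increasing on $[-1,1]$ and has a zero $x^*\in[0,1]$. By (4), the point $x=x_1$ satisfies $|x-h|\le h^2/2$, so $0\le x\le5/8$.

Write $F'(x)=1+g$, where $|g|\le x$. First,

$$-F(x)\le h-x+\tfrac12x^2\le\tfrac12(1-x)^2\le\tfrac12F'(x)^2 .$$

Next, integrating $F'(s)-1\le\min\{s,\ g+x-s\}$ over $[0,x]$ gives

$$F(x)\le\tfrac18+\tfrac12xg+\tfrac14(x^2-g^2)\le\tfrac12(1+g)^2.$$

The last inequality holds because the difference is a quadratic in $g$ with leading coefficient $3/4$ and discriminant $x^2-x-1/8<0$.

Thus $|F(x_1)|\le F'(x_1)^2/2$, and the hypotheses hold again at $x_1$. They single out the same zero, because $F$ is strictly increasing on the union of $[-1,1]$ and $[x_1-F'(x_1),x_1+F'(x_1)]$.

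Finally, $|h-x^*|\le (x^*)^2/2$ implies $h\le 3x^*/2$, and so

$$|x_1-x^*|\le\tfrac12\big((x^*)^2+h^2\big)\le\tfrac78|x_0-x^*|.$$

The argument can be repeated at every step. ∎

A scalar equation can still have a cycle at points where Kantorovich's condition fails. We first construct such a cycle, and then embed it in a system.

**Lemma 2.** *Let $0<b<\sigma$ and $\varepsilon>0$. Put*

$$U=\frac{\sigma b+\varepsilon-b^2/2}{\sigma-b},\qquad a=U+\frac{U^2}{2(\sigma-b)}-b,$$

$$V=\frac{\sigma a-\varepsilon-a^2/2}{\sigma-a},\qquad\gamma=\frac{2(\sigma-a)(a+b-V)}{V^2}.$$

*Assume that $0<a<\sigma$, $V>0$ and $|\gamma|\le1$. Let $H$ be the $C^1$ function with $H(0)=H'(0)=0$ whose second derivative equals $\gamma,-1,1,-1$ on $(-\infty,-a)$, $(-a,0)$, $(0,b)$, $(b,\infty)$, respectively. Then the method (1), applied to*

$$f(\mu)=\sigma\mu+\varepsilon-H(\mu),$$

*maps $b$ to $-a$ and $-a$ to $b$.*

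**Proof.** At $b$, the derivative is $\sigma-b$ and the Newton correction is $-U<0$. Since $f''=1$ to the right of $b$, formula (4) gives $b-U-U^2/(2(\sigma-b))=-a$.

At $-a$, the derivative is $\sigma-a$ and the Newton correction is $V>0$. Since $f''=-\gamma$ to the left of $-a$, formula (4) gives $-a+V+\gamma V^2/(2(\sigma-a))=b$. ∎

An orbit of (1) depends only on values of $F$ and $F'$, but its stability depends on $F''$ too. The next lemma, which uses a standard logarithmic cutoff, lets us choose the second derivative along a finite orbit.

**Lemma 3.** *Let $F:\mathbb R^m\to\mathbb R^m$ have a 1-Lipschitz derivative, let $E\subset\mathbb R^m$ be finite, and let $\delta>0$. For each $x\in E$, let $Q_x$ be a symmetric bilinear map of norm at most one. Then there is a $C^\infty$ map $G$ with $\|G''\|\le1+\delta$ everywhere and*

$$G(x)=F(x),\qquad G'(x)=F'(x),\qquad G''(x)=Q_x\qquad(x\in E).$$

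**Proof.** Mollifications of $F$ have second derivative bounded by one. Their values and first derivatives on $E$ converge to those of $F$. We remove the remaining errors by adding affine maps multiplied by fixed cutoff functions with disjoint supports. This gives a smooth map $G_1$ with the required values and first derivatives, and with $\|G_1''\|\le1+\delta/2$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. For $x\in E$ and small $\tau>0$, put

$$\chi(y)=\psi\!\left(\frac{\log\|y-x\|_2}{\log\tau}\right),\qquad \chi(x)=1.$$

This function equals one near $x$ and vanishes for $\|y-x\|_2\ge\tau$. Its $j$-th derivative is $O(\|y-x\|_2^{-j}/|\log\tau|)$ for $j=1,2$.

Add $\frac12\chi(y)\,(Q_x-G_1''(x))(y-x,y-x)$ to $G_1(y)$. The second derivative becomes

$$(1-\chi(y))\,G_1''(y)+\chi(y)\,Q_x+o(1),$$

uniformly in $y$ as $\tau\to0$. Doing this at every $x\in E$, with $\tau$ small enough, proves the lemma. ∎

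**Theorem 4.** *There is a $C^\infty$ map $G:\mathbb R^5\to\mathbb R^5$ with the following properties.*

1. *In the $\ell_1$-norm, it satisfies (C1) and (C2) at $x_0=0$, with $R=\infty$ and $L\eta<0.44$.*
2. *From every starting point in a neighborhood of $x_0$, the method (1) tends to a superattracting cycle of period two.*

*There is also such a map on $\mathbb R^2$, with $0.47$ in place of $0.44$.*

**Proof.** Let $h=0.4398$, and abbreviate $k=k_1$, $d=d_1$, $c=c_1$ and $D=D_1$. Put

$$\Lambda=k+d+\tfrac5{13}c,\qquad \bar v=c+\frac{8c(d-k)}{13D},\qquad \bar z=\frac{\Lambda^2-(12c/13)^2}{2D}.$$

We apply Lemma 2 with

$$\sigma=1-h-d,\qquad\varepsilon=\tfrac12d^2,\qquad b=\bar z+\tfrac{12}{13}\bar v .$$

All the resulting quantities are rational. Their rounded values are

$$\begin{array}{llll}k=0.09671,&d=0.17264,&c=0.04611,&D=0.46349,\\ \bar v=0.05076,&\bar z=0.08696,&\sigma=0.38756,&b=0.13381,\\ U=0.22782,&a=0.19628,&V=0.21909,&\gamma=0.8847.\end{array}$$

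Thus the assumptions of the lemma hold, and also $12c/13<a$. Let $H$ and $f$ be the functions it provides.

- *A piecewise quadratic system.*

For an interval $J$, let $\varphi_J$ be the $C^1$ function with $\varphi_J(0)=\varphi_J'(0)=0$ whose second derivative is the indicator function of $J$. In coordinates $(t,u,w,v,z)$, set

$$\lambda=w-u-\tfrac5{13}v,\qquad\mu=z+\tfrac{12}{13}v.$$

Define $F(x)=x-he_1-\Phi(x)$ by

$$\begin{aligned}
\Phi_1&=0,\\
\Phi_2&=tu+\tfrac12t_+^2,\\
\Phi_3&=tw+\tfrac12(-t)_+^2,\\
\Phi_4&=\big(t+\tfrac8{13}(u+w)\big)v-\varphi_{(0,k)}(\lambda),\\
\Phi_5&=(t+u+w)z-\varphi_{(-d,0)}(\lambda)+\varphi_{(k,\infty)}(\lambda)+H(\mu).
\end{aligned}\tag{11}$$

The three intervals in (11) are disjoint, and $|H''|\le1$. For the pairs $(u,v)$ and $(w,v)$, the sum in (10) is at most $\frac5{13}+\frac8{13}=1$. For the pair $(v,v)$, it is at most $(\frac5{13})^2+(\frac{12}{13})^2=1$. For every other pair, at most one term contributes at a given point, and it contributes at most one. Hence (10) holds.

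The Jacobian of $F$ is lower triangular, and its diagonal is positive at each of the iterates computed below.

- *The first two steps.*

We have $x_1=(h,0,k,0,0)$. At this point $\lambda=k$ and $\mu=0$, and the last two diagonal entries of the Jacobian both equal $D$.

The first three Newton equations give the corrections $0$, $d$ and $-k$. The fourth equation is

$$\tfrac12k^2-k(k+d)+D\,(s_1)_4=0,$$

and the fifth is $D\,(s_1)_5=0$. Thus $s_1=(0,d,-k,c,0)$.

Along the segment from $x_1$ to $y_1=x_1-s_1$, the variable $\lambda$ increases from $k$ to $k+\Lambda$, while $\mu$ decreases from $0$ to $-12c/13>-a$. Therefore

$$\Phi(y_1)-\Phi(x_1)+\Phi'(x_1)s_1=\Big(0,\ 0,\ 0,\ \tfrac8{13}c(d-k),\ \tfrac12\Lambda^2-\tfrac12\big(\tfrac{12}{13}c\big)^2\Big).$$

Formula (4) gives $x_2=(h,d,0,\bar v,\bar z)$. At this point $\mu=b$.

- *The cycle.*

The first three components of $F$ depend only on $(t,u,w)$ and vanish at $(h,d,0)$. So these three coordinates no longer change. On the half-plane $(t,u,w)=(h,d,0)$, $v\ge0$, we have $\lambda\le-d$ and

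$$F_4=\big(1-h-\tfrac8{13}d\big)v,\qquad F_5=f(\mu)+\tfrac1{13}(5d-12\sigma)v.$$

Up to invertible linear changes of the unknowns and of the equations, this is the uncoupled system $(v,f(\mu))$.

In the variable $v$, the auxiliary point of (1) is $2v$ and the next iterate is $0$. All evaluations therefore stay in the half-plane. In the variable $\mu$, Lemma 2 applies. We obtain

$$x_3=(h,d,0,0,-a),\qquad x_4=(h,d,0,0,b),\qquad x_5=x_3.$$

- *Smoothness and attraction.*

Put $q=U/(\sigma-b)$ and $\kappa=4/(4+3q)\in(0,1)$. We apply Lemma 3 with $\delta=10^{-4}$ and $E=\{x_n,y_n:0\le n\le4\}$. We choose

$$Q_{x_4}(\zeta,\zeta')=\kappa\,\zeta_5\zeta_5'\,e_5,$$

and $Q_x=0$ at the other points of $E$. The resulting map $G$ has the same orbit as $F$, and $L\eta=1.0001\,h<0.44$.

Let $T$ be the iteration map of (1) for $G$. With $A=G'(x)$ and $y=x+A^{-1}G(x)$, differentiation gives

$$\begin{aligned}T'(x)\zeta={}&A^{-1}\big(A-G'(y)\big)\Big(2\zeta-A^{-1}G''(x)\big(\zeta,A^{-1}G(x)\big)\Big)\\&+A^{-1}G''(x)\big(\zeta,A^{-1}G(y)\big).\end{aligned}$$

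At $x=x_3$ and $x=x_4$, the points $x$ and $y$ differ only in the coordinate $z$, on which only $F_5$ depends. Hence $A-G'(y)$ has range in $\mathbb Re_5$, and $A$ preserves this line. By the choice of the $Q_x$, both $T'(x_3)$ and $T'(x_4)$ have range in $\mathbb Re_5$.

At $x_4$ we have

$$A^{-1}G(x)=Ue_5,\qquad A^{-1}G(y)=U(2+q/2)e_5,\qquad (A-G'(y))e_5=-Ue_5.$$

It follows that

$$T'(x_4)e_5=\big[-q(2-\kappa q)+\kappa(2q+q^2/2)\big]e_5=0.$$

Thus $(T^2)'(x_3)=T'(x_4)T'(x_3)=0$, and the cycle is superattracting. Since $T^3$ is continuous near $x_0$, the basin of the cycle contains a neighborhood of $x_0$.

- *The planar example.*

Take $h=0.465$, and apply Lemma 2 with $\sigma=1-h$ and $\varepsilon=b=h^2/2$. Its assumptions hold, because $a=0.4317\ldots$, $V=0.2872\ldots$ and $\gamma=0.632\ldots$ The map

$$\Phi(t,z)=\big(0,\ tz-\tfrac12t|t|+H(z)\big)$$

satisfies (10). It gives $x_1=(h,b)$ and $F(h,z)=(0,f(z))$, so the orbit alternates between $(h,b)$ and $(h,-a)$. The preceding smoothing and derivative computation apply with $e_2$ in place of $e_5$. ∎

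Theorems 1 and 4 prove the inequalities in (3). By continuity, all starting points near $x_0$ also satisfy Kantorovich's condition, so Newton's method and (2) converge from them.

**Remark.** In [3], the constant $\eta$ is required to bound $\|x_1-x_0\|$ as well. Even this stronger hypothesis does not restore the value $1/2$.

To see this, define $\hat h=0.4839\ldots$ and $\vartheta=1-\hat h$ by $\hat h^2/(2\vartheta^2)=0.4398$. With $\Phi$ as in (11), consider on $\mathbb R\times\mathbb R^5$ the map

$$\hat F(t_0,x)=\Big(t_0-\hat h,\ \ (1-t_0)x-\tfrac12(t_0)_+^2e_1-\vartheta^2\Phi(x/\vartheta)\Big).$$

It satisfies (10). Its first Newton correction and its first full step both equal $(\hat h,0)$. On the hyperplane $t_0=\hat h$, its second component is $\vartheta^2F(x/\vartheta)$. The iteration therefore follows a rescaled copy of the five-dimensional orbit above and ends in a two-cycle.

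## 4. The Variant Using Divided Differences

When $X=Y$, the paper [3] also considers the scheme

$$\begin{gathered}\Upsilon_n=[x_n-\alpha_nF(x_n),\ x_n+\alpha_nF(x_n);F],\\ y_n=x_n+\Upsilon_n^{-1}F(x_n),\qquad x_{n+1}=y_n-\Upsilon_n^{-1}F(y_n).\end{gathered}\tag{12}$$

Here $[x,y;F]$ is a bounded linear operator with $[x,y;F](x-y)=F(x)-F(y)$. The parameters are chosen so that $\|\alpha_nF(x_n)\|\le \mathit{tol}$. The Lipschitz case of the hypothesis on divided differences is

$$\big\|\Gamma_0^{-1}\big([x,y;F]-[v,w;F]\big)\big\|\le\tfrac L2\big(\|x-v\|+\|y-w\|\big).\tag{13}$$

Under (C2), it holds for the integral divided difference $\int_0^1F'(y+s(x-y))\,ds$.

**Theorem 5.** *(a) There is an absolute constant $\tau>0$ with the following property. Assume (C1), (C2) and (13) on $\overline{B(x_0,1/L)}$, with $L\eta\le0.433$ and $L\cdot\mathit{tol}\le\tau$. Then (12) is well defined and converges to a zero of $F$.*

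*(b) Take the five-dimensional map $G$ of Theorem 4, its integral divided difference, and $x_0=0$. If $\mathit{tol}$ is sufficiently small, then (12) does not converge to a zero for any admissible choice of the $\alpha_n$.*

**Proof.** (a) We may take $h=0.433$. After normalization, (13) gives $\|\Upsilon_n-F'(x_n)\|\le\tau$. We repeat the proof of Theorem 1 with $\Upsilon_n$ in place of $\Gamma_n$.

The bound for the right side of (9) increases by $\tau(k_n+d_n)$, and the bound for the bracket in (4) increases by $\tau S_n$. So (5) is replaced by

$$D_n=1-p_n-k_n-\tau,\qquad c_n=\frac{k_n(d_n+k_n/2)+\tau(k_n+d_n)}{D_n},\qquad k_{n+1}=c_n+\frac{S_n^2/2+\tau S_n}{D_n},$$

with $S_n$ and $r_n$ defined as before. The condition $D_n>0$ also keeps the two nodes of $\Upsilon_n$ in the ball.

For small $\tau$, continuity gives $D_n>0$ and $r_n<1$ for $n\le3$, together with $k_4<0.15$ and $p^*+\tau<0.634$. For $n\ge4$, each upper bound in (6) increases by at most $C\tau\theta$, where $C$ is an absolute constant. Decreasing $\tau$ if necessary, we get $k_{n+1}\le0.149\,\theta$ and $r_n<1$. The induction of Lemma 1(a) then gives $k_n\to0$, and the iterates converge to $x^*$.

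(b) Let $x_0,\dots,x_4$ be the orbit in Theorem 4. On small compact neighborhoods of these points, a step of (12) differs from $T$ by $O(\mathit{tol})$, uniformly in $\alpha_n$.

Choose a small closed ball $W$ about $x_3$ that contains no zero of $G$ and that $T^2$ maps into the concentric ball of half the radius. For small $\mathit{tol}$, the third iterate of (12) lies in $W$, and any two further steps map $W$ into itself. The sequence therefore cannot converge to a zero. ∎

## 5. Numerical Example

We consider the system (11), for which $L=1$ and $\eta=0.4398$. Kantorovich's condition holds, and both Newton's method and (2) converge from the origin to

$$x^*=\big(h,\ d,\ 0,\ 0,\ \sqrt{1-2h}-\sigma\big)\approx(0.4398,\ 0.17264,\ 0,\ 0,\ -0.04057).$$

The method (1) produces the following iterates, rounded from the formulas in Section 3.

| $n$ | $t$ | $u$ | $w$ | $v$ | $z$ |
|---|---|---|---|---|---|
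| 0 | 0 | 0 | 0 | 0 | 0 |
| 1 | 0.4398 | 0 | 0.09671 | 0 | 0 |
| 2 | 0.4398 | 0.17264 | 0 | 0.05076 | 0.08696 |
| 3, 5, 7, … | 0.4398 | 0.17264 | 0 | 0 | −0.19628 |
| 4, 6, 8, … | 0.4398 | 0.17264 | 0 | 0 | 0.13381 |

From the third iterate on, the norm of the residual alternates between $0.0419\ldots$ and $0.0578\ldots$

If we keep $\Phi$ unchanged and replace the first equation $t=0.4398$ by $t=0.433$, then Theorem 1 applies and the method (1) converges.
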